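\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\eps}{\varepsilon}

\title{Uncertainty quantification for selecting normal means:\\ the price of adaptation to signal strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hamming confidence balls for the active set introduced by Belitser and Nurushev, for $n$ independent normal observations of unit variance. The ball must cover the support of every mean vector whose non-zero entries have magnitude at least $a\sqrt{2\log n}$. It should be small when there are at most $s=n^\gamma$ such entries, all of magnitude at least $b\sqrt{2\log n}$. For fixed $0<\gamma<1$, $0<a\le b$ and $b^2>1-\gamma$, we find the exact polynomial exponent of the optimal radius. It is given by an \emph{obstacle problem} in the complex plane, and one ball attains it for all $\gamma$ and $b$. Adaptation is free for every $a>0$ if and only if the minimax Hamming risk is at least $n^{1/2+o(1)}$; otherwise \emph{deceptiveness} occurs. Write this risk as $s^{1-d^2+o(1)}$. There is an absolute constant $d_*\in[2/\pi,2\sqrt2/\pi]$ such that an elementary formula for the exponent holds when $d>d_*$, and fails for a range of $a$ when $d<d_*$ and the risk is polynomially smaller than $n^{1/3}$. In the latter case, making some signals stronger forces a polynomially larger ball.
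\end{abstract}

\section{Introduction}

A variable selection procedure returns a list of coordinates, and its user would like to know how many mistakes were made. Suppose that all the effects reported by a genetic screen are very strong. Can one conclude that few effects were missed? Belitser and Nurushev \cite{BN} formulated such questions as a problem of \emph{uncertainty quantification} (UQ) for the active set. We determine how much a valid confidence statement can gain from strong signals when the noise is normal.

\subsection{The model and the context}

We observe
\begin{equation}\label{model}
X_i=\theta_i+\xi_i,\qquad \xi_i\overset{\rm ind}{\sim}\mathrm N(0,1),\qquad i\in[n]=\{1,\dots,n\}.
\end{equation}
Let $S(\theta)=\{i:\theta_i\ne0\}$, let $\eta(\theta)\in\{0,1\}^n$ be its indicator, and let $|\eta-\eta'|$ be the Hamming distance. A data dependent ball $B(\hat\eta,\hat r)=\{\eta:|\hat\eta-\eta|\le\hat r\}$ is \emph{honest} on $\Theta_{\rm cov}$ at level $\alpha\in(0,1)$ if, for all large $n$,
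\[
\sup_{\theta\in\Theta_{\rm cov}}\Prob_\theta\big(\eta(\theta)\notin B(\hat\eta,\hat r)\big)\le\alpha .
\]
The radius should be small on a second class $\Theta_{\rm size}$. The problem posed in \cite[Section 1.4]{BN} is to find the smallest radius, and the largest classes for which it has the order of the minimax Hamming risk over $\Theta_{\rm size}$.

The ball of \cite{BN} is valid for a wide family of noise distributions, with $\Theta_{\rm cov}=\Theta_{\rm size}$ a class $\Theta(K)$ of signals with distinct active coordinates. If $s\ge1$ coordinates are active, its radius is of order $n(s/n)^c$ for a fixed $c$, however strong they are. For this benchmark the authors find no \emph{deceptiveness}: no parameters have to be excluded because they look easier than they are.

We ask for a radius that also responds to signal strength. With $\lambda=\sqrt{2\log n}$, take
\begin{align*}
\Theta_{\rm cov}&=\Theta_a=\{\theta\in\R^n:|\theta_i|\ge a\lambda\text{ for all }i\in S(\theta)\},\\
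\Theta_{\rm size}&=\Theta_{b,\gamma}=\{\theta\in\Theta_b:|S(\theta)|\le n^\gamma\}.
\end{align*}
Throughout, $n\to\infty$ and the constants $a,b,\gamma$ are fixed and satisfy
\begin{equation}\label{standing}
0<\gamma<1,\qquad 0<a\le b,\qquad b^2>1-\gamma .
\end{equation}
The last condition places $\Theta_{b,\gamma}$ above the threshold for almost full recovery. Put
\begin{equation}\label{deft}
t=\frac{b^2+1-\gamma}{2b},\qquad \tau=t\wedge1,\qquad d=\frac{b-t}{\sqrt\gamma}.
\end{equation}
Then $0<t<b$ and $1-t^2=\gamma-(b-t)^2=\gamma(1-d^2)$.

\subsection{Selection and confidence sets in the literature}

The minimax Hamming risk over $\Theta_{b,\gamma}$ is $n^{1-t^2+o(1)}$. It is attained by thresholding at $t\lambda$, and signals of equal magnitude $b\lambda$ are least favorable; see \cite{JJ,BNST}. Sharp boundaries for multiple testing risks, and the extent to which selectors can adapt to $\gamma$ and $b$, are studied in \cite{ACR}. These results bound the loss of a selector, but do not say whether the data can certify that the loss is small.

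For confidence sets for $\theta$ itself, limits on adaptation to sparsity and conditions that restore it are known \cite{NG,BN20,CS}. The number of signals can be tested and bounded from below \cite{CJL,CV,BVJ}. The number of weak signals that can go unnoticed in pure noise is given by the detection boundary of Ingster \cite{Ing} and Donoho and Jin \cite{DJ}, extended to other known null distributions in \cite{CW}. In our problem weak signals may also hide behind the strong ones, whose magnitudes are unknown. We know of no published result on adaptation of Hamming balls to signal strength.

\subsection{The scope}

In the model \eqref{model} and under \eqref{standing}, we show that the optimal value of $1\vee\hat r$ is $n^{\rho+o(1)}$, where $\rho$ is determined by the largest subharmonic function below an explicit obstacle. The lower bound holds for all honest balls. The upper bound is attained by a single ball that uses neither $\gamma$ nor $b$.

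We then evaluate $\rho$. It equals the minimax exponent $1-t^2$ for all $a>0$ exactly when $t^2\le1/2$. It has an elementary form if $d$ exceeds an absolute constant $d_*<1$, which covers the whole regime of exact recovery. If $d<d_*$ and $t^2>2/3$, it is strictly larger than this elementary expression for a range of $a$, and equal magnitudes are no longer least favorable. Finally, we obtain the same exponent under the strong signal condition of \cite{BN}, with any constant $A\ge2$ in that condition. The lower bound then applies to their class $\Theta(K)$.

Several tools are borrowed. Convex duality between two-point lower bounds and linear statistics goes back to \cite{DL,JN}, and is combined with complex analysis in \cite{PW}. Optimizing a functional over a confidence band for the data distribution is the idea of \cite{Don}; see also \cite{BVJ}. Approximating a subharmonic function by means of Bergman kernels is Demailly's method \cite{Dem}.

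\subsection{Organization of the paper}

Section \ref{prelim} defines the exponent and the ball. Section \ref{main} states the theorems, and Section \ref{disc} describes the resulting phase transitions. All proofs are in Section \ref{proofs}.

\section{Preliminaries}\label{prelim}

\subsection{Notation}

We write $L=\log n$, $s=n^\gamma$, $x_+=\max\{x,0\}$, and $z=x+iy$ for a complex variable. The standard normal density and tail function are $\phi$ and $\bar\Phi$. Further, $\phi_u=\phi(\cdot-u)$, $\delta_u$ is the unit mass at $u$, and $\|\nu\|$ is the total variation norm of a signed measure $\nu$. Note that $e^{(\lambda z)^2/2}=n^{z^2}$. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

\subsection{The obstacle problem}

Let $\Lambda=\{x\in\R:|x|\ge b\}$, and define
\[
Q(z)=y^2+q(x),\qquad q(x)=\min\big\{x^2-\tfrac12,\ (b-|x|)_+^2-\tfrac\gamma2,\ 0\big\}.
\]
The function $q$ is $2$-Lipschitz, and $-\frac12=q(0)\le q\le0$. Call a function $v$ \emph{admissible} if
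\[
v\text{ is subharmonic on }\C,\qquad v\le Q\text{ on }\C,\qquad v\le-\gamma\text{ on }\Lambda .
\]
Let $V$ be the pointwise supremum of all admissible functions. The constant $-1$ is admissible, so $-1\le V\le Q$. By symmetry $V$ is even on $\R$, and it is continuous there by Lemma \ref{lemV} below. Our exponent is
\begin{equation}\label{rho}
\rho=\rho(a,b,\gamma)=\max\Big\{1-\tau^2,\ \max_{a\le x\le\tau}\big(-V(x)\big)\Big\},
\end{equation}
where the inner maximum is omitted if $a>\tau$.

\begin{remark}
The first term in \eqref{rho} accounts for the errors that no selector can avoid on $\Theta_{b,\gamma}$. In the second, $n^{-V(x)}$ is the number of additional signals of magnitude $x\lambda$ that can be hidden. The three terms of $q$ reflect the fluctuations due to the inactive coordinates, those due to the active ones, and the fact that counts are integers. The constraint on $\Lambda$ reflects the freedom to move the $n^\gamma$ strong signals.
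\end{remark}

\subsection{The confidence ball}\label{ball}

For an interval $J\subseteq\R$, let $N(J)=|\{i:X_i\in J\}|$ and $\mu_\theta(J)=\E_\theta N(J)$. Collect the parameters that fit all these counts:
\begin{equation}\label{fit}
\mathcal C=\big\{\vartheta\in\Theta_{\rm cov}:\ |\sqrt{N(J)}-\sqrt{\mu_\vartheta(J)}|\le3\sqrt L\text{ for all intervals }J\big\}.
\end{equation}
For integers $1\le k\le k_n=\lceil2\lambda\rceil$, consider the selector $\hat\eta^k=(1\{|X_i|\ge k\},i\in[n])$ and its risk $R_k(\vartheta)=\E_\vartheta|\hat\eta^k-\eta(\vartheta)|$. Put $\bar R_k=\sup_{\vartheta\in\mathcal C}R_k(\vartheta)$, with $\sup\varnothing=0$. This is a supremum over sections of a Borel set, so it is universally measurable. Let $\hat k$ be the smallest minimizer of $\bar R_k$, and set
\begin{equation}\label{defball}
\hat\eta=\hat\eta^{\hat k},\qquad \hat r=\frac{2k_n}{\alpha}\,\bar R_{\hat k}.
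\end{equation}
The construction uses only $\alpha$ and $\Theta_{\rm cov}$.

\section{Main results}\label{main}

The model \eqref{model} and the conditions \eqref{standing} are assumed in all statements.

\subsection{The optimal radius}

\begin{theorem}\label{thlow}
Let $a\wedge t<1$. Then $\rho>0$, and for every ball that is honest on $\Theta_a$ at level $\alpha$ and every $\eps>0$,
\[
\liminf_{n\to\infty}\ \sup_{\theta\in\Theta_{b,\gamma}}\Prob_\theta\big(\hat r\ge n^{\rho-\eps}\big)\ge1-\alpha .
\]
\end{theorem}

\begin{theorem}\label{thup}
The ball \eqref{defball} with $\Theta_{\rm cov}=\Theta_a$ has coverage at least $1-\alpha$ on $\Theta_a$ for all $n\ge8\vee2\alpha^{-1/2}$. For every $b,\gamma$ satisfying \eqref{standing}, every $\eps>0$ and all large $n$,
\[
\sup_{\theta\in\Theta_{b,\gamma}}\Prob_\theta\big(\hat r\ge n^{\rho+\eps}\big)\le2n^{-2}.
\]
If $a\wedge t>1$, the same bound holds for the event $\{\hat r\ge1\}$, so that the ball is a single point with high probability.
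\end{theorem}

If $a\wedge t\ge1$, then $\rho=0$ by Theorem \ref{theval}(i). Thus $\rho$ is the optimal exponent of $1\vee\hat r$ in all cases.

\begin{remark}
Theorem \ref{thlow} also bounds the diameter of an honest confidence set of any shape, since such a set lies in a ball of that radius. It applies a fortiori when honesty is required over a family of noise distributions containing the standard normal one, as in \cite{BN}.
\end{remark}

\subsection{Evaluation of the exponent}

Define the decreasing function
\[
\psi(x)=\begin{cases}\frac12-x^2,&0\le x\le\tau/2,\\[2pt](\tau-x)^2+\frac12(1-\tau^2),&\tau/2\le x\le\tau,\end{cases}
\]
and put $\rho_0=\max\{1-\tau^2,\psi(a\wedge\tau)\}$.

\begin{theorem}\label{theval}
There is an absolute constant $d_*\in[2/\pi,\,2\sqrt2/\pi]$ such that the following holds.
\begin{itemize}
\item[(i)] Always $\rho_0\le\rho\le\max\{1-\tau^2,(1-a^2)/2\}$.
\item[(ii)] If $d>d_*$, and in particular if $t\ge1$, then $-V=\psi$ on $[0,\tau]$ and $\rho=\rho_0$.
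\item[(iii)] If $d<d_*$, then $-V>\psi$ on $(t/2,t]$. Consequently, $\rho>\rho_0$ whenever
\[
t/2<a\le t-\sqrt{(1-t^2)/2}.
\]
This range is non-empty exactly when $t^2>2/3$.
\end{itemize}
\end{theorem}

The elementary exponent $\rho_0$ has its own meaning. Let $\Theta^=_{b,\gamma}$ consist of the vectors in $\Theta_{b,\gamma}$ whose non-zero entries all equal $\pm b\lambda$.

\begin{theorem}\label{theq}
Theorems \ref{thlow} and \ref{thup} remain true, with the same ball, if $\Theta_{b,\gamma}$ and $\rho$ are replaced by $\Theta^=_{b,\gamma}$ and $\rho_0$.
\end{theorem}

\subsection{Results under the strong signal condition}

In \cite{BN} the required signal strength depends on the number of active coordinates. The corresponding class is
\[
\mathcal S(A)=\big\{\theta\in\R^n:\ \theta_i^2\ge A\log\big(e^2n/|S(\theta)|\big)\text{ for all }i\in S(\theta)\big\}.
\]
By \cite[Section 3.2]{BN}, the class $\Theta(K)$ contains $\mathcal S(A)$ for all large enough $A$, and on $\mathcal S(A)$ the active set of that paper is the support.

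\begin{theorem}\label{thA}
Let $A\ge2$, $0<\gamma<1$, $a=\sqrt{A(1-\gamma)/2}$ and $b>a$. Theorems \ref{thlow} and \ref{thup} remain true, with the same $\rho(a,b,\gamma)$, if $\Theta_a$ is replaced by $\mathcal S(A)$ and $\Theta_{b,\gamma}$ by $\Theta_{b,\gamma}\cap\mathcal S(A)$. The ball then depends only on $\alpha$ and $A$.
\end{theorem}

\section{Discussion: deceptiveness, phase transitions}\label{disc}

\subsection{When is adaptation free?}

Theorem \ref{theval} separates three regimes according to the minimax risk $n^{1-t^2+o(1)}$.

If $t^2\le1/2$, then $\rho=1-t^2$ for every $a>0$. The minimax exponent is compatible with honesty on $\Theta_a$ for arbitrarily small $a$, with no sparsity assumption in the coverage requirement.

If $1/2<t^2<1$, the minimax exponent is unattainable when $a<a_0(t)$, where
\[
a_0(t)=\begin{cases}\sqrt{t^2-1/2},&t^2\le2/3,\\ t-\sqrt{(1-t^2)/2},&t^2\ge2/3,\end{cases}
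\]
solves $\psi(a_0)=1-t^2$. For $d>d_*$ it is attainable exactly when $a\ge a_0(t)$. This identifies the largest coverage class in the scale $\Theta_a$.

If $t\ge1$, that is, $b\ge1+\sqrt\gamma$, then
\begin{equation}\label{IDJ}
\rho=\tfrac12-a^2\quad\text{for }a\le\tfrac12,\qquad \rho=(1-a)_+^2\quad\text{for }a\ge\tfrac12 .
\end{equation}
This is the detection boundary of \cite{Ing,DJ}, read as a number of signals. A further increase of $b$ does not improve the exponent.

\subsection{Stronger signals can be harder}

Take $\gamma=1/5$, $b=1$ and $a=1/2$, so that $t=0.9$ and $d<2/\pi$. The minimax risk has exponent $0.19$ on both $\Theta^=_{b,\gamma}$ and $\Theta_{b,\gamma}$. The optimal radius has exponent $0.255$ on the first class, and a strictly larger one on the second. Yet every vector of the second class is obtained from a vector of the first by increasing magnitudes. The reason, visible in Lemma \ref{lemhide}, is that a rearrangement of the strong signals can cancel much of the trace left by additional weak ones.

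\subsection{How far the earlier radius can be improved}

In the setting of Theorem \ref{thA}, let $t_a$ be the value of $t$ at $b=a$, so that $t_a^2=(1-\gamma)(A+2)^2/(8A)$. Suppose that $t_a<1$. An honest radius whose exponent does not depend on $b$, like that of \cite{BN}, has exponent at least $1-t_a^2$, as one sees by letting $b\downarrow a$. Since $t>t_a$ and $a\ge t_a$, Theorem \ref{theval}(i) gives $\rho<1-t_a^2$ for every $b>a$. On $\mathcal S(A)$ and for normal noise, such a radius can therefore be reduced by a power of $n$.

On the other hand, no choice of $A$ removes deceptiveness. Take $1-2/A<\gamma<1$, so that $a<1$, and let $b>1+\sqrt\gamma$ be arbitrarily large. Thresholding recovers the support exactly, with probability tending to one uniformly on $\Theta_{b,\gamma}$. Nevertheless, every ball that is honest on $\mathcal S(A)$ has, somewhere on this class, a radius growing at least with the positive exponent \eqref{IDJ}. The same is then true for $\Theta(K)$. This is consistent with \cite[Theorem 4]{BN}, whose benchmark does not involve $b$.

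\begin{remark}
Our upper bounds use the normality and independence of the noise, and do not cover the vectors of $\Theta(K)$ with non-zero inactive coordinates. We do not determine the factors $n^{o(1)}$ or the exact value of $d_*$, and we make no claim about the cost of computing \eqref{defball}.
\end{remark}

\section{Proofs of the theorems}\label{proofs}

We use three known facts. For the first two see \cite[Sections 3.4 and 3.6]{Ran}. The third is a special case of the Ohsawa--Takegoshi theorem \cite{OT}; see also \cite[Section 3.9]{GZ}.
\begin{itemize}
\item[(F1)] If a family of subharmonic functions is locally uniformly bounded above, the upper semicontinuous regularization of its supremum is subharmonic.
\item[(F2)] Let $v$ be subharmonic and bounded above on a domain contained in a strip. If $\limsup v\le0$ at every finite boundary point, then $v\le0$.
\item[(F3)] If $\varphi$ is subharmonic on $\C$ and $\varphi(z_0)>-\infty$, there is an entire $F$ with $F(z_0)=1$ and
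$\int_\C|F|^2e^{-\varphi}(1+|z-z_0|^2)^{-2}\,dx\,dy\le C_0e^{-\varphi(z_0)}$, where $C_0$ is an absolute constant.
\end{itemize}

\subsection{Properties of $V$}

Let $x_1=(t+b)/2$ if $t<1$, and $x_1=1$ if $t\ge1$. In both cases $\tau\le x_1<b$. Put
\[
G(z)=-\re(z-\tau)^2-\tfrac12(1-\tau^2),\qquad \Sigma=\{z:\tau/2<x<x_1\}.
\]

\begin{lemma}\label{lemV}
\begin{itemize}
\item[(a)] The function $V$ is admissible, and it is continuous on $\R$. For every $\eps>0$ there is $\kappa\in(0,\eps/4]$ such that $V(z)\le-\gamma+\eps$ whenever $\operatorname{dist}(z,\Lambda)\le\kappa$.
\item[(b)] If $v$ is subharmonic on $\C$ and $v\le Q$ on $\{0\le x\le b\}$, then $v\le G$ on $\overline\Sigma$ and $v\le-\psi$ on $[0,\tau]$.
\item[(c)] For $x,u\in[0,\tau]$ we have $-V(x)\le(x-u)^2+\max\{(1-u^2)/2,\,1-t^2\}$. In particular, $-V(x)\le1-x^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $I\subset\Lambda$ be a segment of length $2$ with midpoint $x_I$, and let
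$\Gamma(z)=\log|z-x_I+\sqrt{(z-x_I)^2-1}|$ be its Green function. It is continuous, vanishes on $I$, and is positive and harmonic off $I$. On the ellipse $\{\Gamma\le1\}$ we have $|y|\le\sinh1$, so every admissible $v$ satisfies $v+\gamma\le3$ there. The maximum principle on $\{0<\Gamma<1\}$ gives $v\le-\gamma+3\Gamma$ on the ellipse. This yields $\kappa$.

By (F1) and the continuity of $Q$, the regularization of $V$ is therefore admissible, so it equals $V$. For real $|u|\le\kappa$ the function $V(\cdot+u)-\eps$ is also admissible. Hence $V(x+u)\le V(x)+\eps$ for all real $x$, which proves continuity.

(b) On $[0,\tau/2]$ we have $v\le Q\le-\psi$. On the line $x=\tau/2$ we have $G=y^2+x^2-\frac12$. On the line $x=x_1$ we have $G=y^2+(b-x)^2-\frac\gamma2$ if $t<1$, and $G=y^2$ if $t\ge1$. Thus $v-G\le0$ on $\partial\Sigma$. Also $v-G$ is subharmonic and bounded above on $\Sigma$, so (F2) applies. Finally, $G=-\psi$ on $[\tau/2,\tau]$.

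(c) Let $c_u=\max\{(1-u^2)/2,\ \gamma-(b-u)^2\}\ge0$. For all real $x$,
\[
x^2+(x-u)^2\ge\tfrac12u^2,\qquad (b-|x|)_+^2+(x-u)^2\ge\tfrac12(b-u)^2,
\]
and $(x-u)^2\ge(b-u)^2$ on $\Lambda$. Hence the harmonic function $y^2-(x-u)^2-c_u$ is admissible. It remains to note that $\gamma-(b-u)^2\le1-t^2$ for $u\le t$. The last claim is the case $u=x$.
\end{proof}

\subsection{The lower bound}

For a probability measure $\pi$ on $\R$, let $\Prob_\pi$ be the joint law of $(\theta,X)$ when $\theta\sim\pi^{\otimes n}$. The Bayes Hamming risk is
\[
e(\pi)=n\int_\R\min\Big\{\pi(\{0\})\phi_0,\ \int_{u\ne0}\phi_u\,\pi(du)\Big\}.
\]

\begin{lemma}\label{lembayes}
For every ball, $\Prob_\pi\big(\hat r\ge e(\pi)/2\big)\ge\Prob_\pi\big(\eta(\theta)\in B(\hat\eta,\hat r)\big)-4/e(\pi)$.
\end{lemma}

\begin{proof}
Given $X$, the events $\{\hat\eta_i\ne\eta_i(\theta)\}$ are independent. The $i$th has probability at least $\min_{j\in\{0,1\}}\Prob_\pi(\eta_i(\theta)=j\mid X_i)$. These minima are i.i.d.\ with mean $e(\pi)/n$. Hence $|\hat\eta-\eta(\theta)|$ stochastically dominates the binomial law with parameters $n$ and $e(\pi)/n$. By Chebyshev's inequality it is below $e(\pi)/2$ with probability at most $4/e(\pi)$.
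\end{proof}

The next lemma hides $m$ weak signals. For a probability measure $\omega$, put $P_\omega=n\phi_0+s\int\phi_u\,\omega(du)$.

\begin{lemma}\label{lemhide}
Let $0<\kappa<1$, $0<x_0\le\tau$ and $0<m<\frac\kappa4n^{-V(x_0)}$. There exist a signed measure $\nu$ and a probability measure $\omega$, both finitely supported in $\lambda\Lambda$, and functions $r_1,r_2$, such that
\begin{gather}
m(\phi_{\lambda x_0}-\phi_0)=\int(\phi_u-\phi_0)\,\nu(du)+r_1+r_2,\label{decomp}\\
\|\nu\|\le s/4,\qquad \int|r_1|<\kappa,\qquad \int r_2^2/P_\omega\le\kappa^2.\label{constr}
\end{gather}
\end{lemma}

\begin{proof}
Let $\mathcal F\subset L^1(\R)$ be the set of all right hand sides of \eqref{decomp} subject to \eqref{constr}. It is open and symmetric, and it is convex because $(r,P)\mapsto r^2/P$ is convex. Suppose that the left hand side is not in $\mathcal F$. By the Hahn--Banach theorem there is $g\in L^\infty(\R)$ with
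\[
m\int g\,(\phi_{\lambda x_0}-\phi_0)=1,\qquad \Big|\int gf\Big|<1\quad\text{for all }f\in\mathcal F.
\]
Define the entire function $h(w)=\int g(u)\phi(u-w)\,du$. Using the three summands of \eqref{decomp} one at a time, with $\nu=\frac s4\delta_u$ and $\omega=\delta_u$, we obtain for all $u\in\lambda\Lambda$
\[
|h(u)-h(0)|\le4/s,\qquad \|g\|_\infty\le1/\kappa,\qquad n\int g^2\phi_0+s\int g^2\phi_u\le\kappa^{-2}.
\]
For complex $w$ and real $u$,
\[
\int|\phi(\cdot-w)|=e^{(\im w)^2/2},\qquad \int|\phi(\cdot-w)|^2/\phi_u=e^{|w-u|^2}.
\]
The first identity gives $|h(\lambda z)|\le\kappa^{-1}n^{y^2}$. By the second and the Cauchy--Schwarz inequality,
\[
|h(\lambda z)|\le\kappa^{-1}n^{|z|^2-1/2},\qquad |h(\lambda z)|\le\kappa^{-1}n^{\operatorname{dist}(z,\Lambda)^2-\gamma/2}.
\]
Together these say that $|h(\lambda z)|\le\kappa^{-1}n^{Q(z)}$. Since $Q(0)=\min Q$, the function
\[
v(z)=L^{-1}\log\big(\tfrac\kappa4|h(\lambda z)-h(0)|\big)
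\]
is admissible. But $n^{v(x_0)}=\kappa/(4m)>n^{V(x_0)}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thlow}]
If $t<1$, then $\rho\ge1-t^2>0$. If $a<1\le t$, then $\rho\ge\psi(a)>0$ by Lemma \ref{lemV}(b).

Suppose first that $\rho=1-\tau^2$, so that $t<1$. Let $\pi$ put mass $s/(2n)$ at $b\lambda$ and the rest at $0$. As $s\phi_{b\lambda}\ge n\phi_0$ on $[t\lambda,\infty)$, we have $e(\pi)\ge\frac n2\bar\Phi(t\lambda)=n^{\rho+o(1)}$. Under $\Prob_\pi$, the vector $\theta$ always lies in $\Theta_a$, and it lies in $\Theta^=_{b,\gamma}$ with probability tending to one. The claim follows from Lemma \ref{lembayes}.

Otherwise $\rho=-V(x_0)$ for some $x_0\in[a,\tau]$. Fix $\kappa\in(0,1)$ and apply Lemma \ref{lemhide} with $m=\frac\kappa8n^\rho$. By Lemma \ref{lemV}(c), $m\le\frac18n^{1-x_0^2}$. With the Jordan decomposition $\nu=\nu_+-\nu_-$, define
\[
M_0=\nu_++\tfrac s4\omega,\qquad M_1=\nu_-+\tfrac s4\omega+m\delta_{\lambda x_0},\qquad
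\pi_j=\frac{M_j}n+\Big(1-\frac{\|M_j\|}n\Big)\delta_0 .
\]
For large $n$ these are probability measures with $\pi_j(\{0\})\ge1/2$. Let $f_j=n\int\phi_u\,\pi_j(du)$. Then $f_1-f_0=r_1+r_2$ and $f_0\ge P_\omega/4$. Distinguishing whether $|r_1|\ge|r_2|$ or not, we get
\[
\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le\min\Big\{|r_1+r_2|,\frac{(r_1+r_2)^2}{f_0}\Big\}\le2|r_1|+\frac{16r_2^2}{P_\omega}.
\]
The integral of the right hand side is at most $18\kappa$. The squared Hellinger distance is subadditive over products, so the laws of $X$ under $\Prob_{\pi_0}$ and $\Prob_{\pi_1}$ are within total variation distance $\sqrt{18\kappa}$.

On $(-\infty,\lambda x_0]$ we have $m\phi_{\lambda x_0}\le mn^{x_0^2}\phi_0\le\frac n2\phi_0$. Hence $e(\pi_1)\ge m/2\to\infty$. Since $\theta\in\Theta_a$ under $\Prob_{\pi_1}$, Lemma \ref{lembayes} and the total variation bound give
\[
\Prob_{\pi_0}(\hat r\ge m/4)\ge1-\alpha-\sqrt{18\kappa}-o(1).
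\]
Under $\Prob_{\pi_0}$ we have $\theta\in\Theta_b$, and $|S(\theta)|$ is binomial with mean at most $s/2$. So $\theta\in\Theta_{b,\gamma}$ with probability tending to one. Let $n\to\infty$ and then $\kappa\to0$.
\end{proof}

\subsection{The upper bound}

\begin{lemma}\label{lemband}
For $n\ge8$ and any $\theta\in\R^n$, with $\Prob_\theta$-probability at least $1-2n^{-2}$,
\begin{equation}\label{band}
|\sqrt{N(J)}-\sqrt{\mu_\theta(J)}|\le3\sqrt L\quad\text{for all intervals }J.
\end{equation}
\end{lemma}

\begin{proof}
Let $N$ be a sum of independent Bernoulli variables with mean $\mu$. Chernoff's bound and the inequality $k\log(k/\mu)-k+\mu\ge(\sqrt k-\sqrt\mu)^2$ give $\Prob(|\sqrt N-\sqrt\mu|\ge2\sqrt L)\le2n^{-4}$. Cut $\R$ into $n$ intervals of $\mu_\theta$-mass one, and apply this to the at most $n^2$ unions of consecutive pieces. Any $J$ lies between two such unions (the smaller may be empty) whose masses differ from $\mu_\theta(J)$ by at most $2$. This costs a further $\sqrt2\le\sqrt L$.
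\end{proof}

We now convert $V$ into a statistic that detects weak signals and nearly ignores strong ones. It is needed only in the analysis. Define the $2$-Lipschitz function
\[
p(x)=\max\{1-x^2,\ \gamma-(b-|x|)_+^2,\ 0\}.
\]

\begin{lemma}\label{lemtest}
Fix $\eps\in(0,1/4)$. For every $n\ge8$ there is a continuously differentiable function $g$ on $\R$ such that $h(u)=\int g\phi_u$ is non-negative, $h(0)=0$, and
\begin{align}
h(\lambda x)&\ge cx^2n^{V(x)-\eps},&&|x|\le1,\label{h1}\\
h(\lambda x)&\le Cn^{-\gamma+3\eps},&&x\in\Lambda,\label{h2}\\
|g(\lambda x)|+|g'(\lambda x)|&\le Cn^{-p(x)/2+3\eps-\eps x^2/10},&&x\in\R.\label{h3}
\end{align}
\end{lemma}

\begin{proof}
Let $v=(1-2\eps)V$. Let $(e_j)$ be an orthonormal basis of the Hilbert space of entire functions with finite norm
\[
\|F\|^2=\int_\C|F|^2n^{-v}(1+|z|^2)^{-2}\,dx\,dy,
\]
and put $\beta(z)=\sum_j|e_j(z)|^2=\sup_{\|F\|\le1}|F(z)|^2$. Take $\kappa$ from Lemma \ref{lemV}(a). The mean value inequality for $|F|^2$ gives
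\begin{equation}\label{bergup}
\beta(z)\le C(1+|z|)^4\sup_{|w-z|\le\kappa}n^{v(w)}.
\end{equation}
For real $|x_0|\le1$ we have $1+|z-x_0|^2\le3(1+|z|^2)$. So (F3) with $\varphi=Lv$ gives
\begin{equation}\label{berglow}
\beta(x_0)\ge cn^{v(x_0)}\ge cn^{V(x_0)},
\end{equation}
where we used $V\le0$ on $\R$.

The series $H(z)=\sum_je_j(z)\overline{e_j(\bar z)}$ converges pointwise, and its partial sums are bounded by $\sqrt{\beta(z)\beta(\bar z)}$. Hence $H$ is entire, and $H=\beta$ on $\R$. Define an entire function $h$ by
\begin{equation}\label{defh}
h(\lambda z)=z^2H(z)\,n^{-\eps z^2}.
\end{equation}
It is non-negative on $\R$ and vanishes at $0$. Inequality \eqref{h1} follows from \eqref{berglow}. Inequality \eqref{h2} follows from \eqref{bergup} and Lemma \ref{lemV}(a), the polynomial factor being absorbed by $n^{-\eps x^2}$.

For $|w-z|\le\kappa$ we have $Q(w)\le(1+\kappa)y^2+q(x)+4\kappa$. Since $\kappa\le\eps/4$ and $q\ge-\frac12$, this gives $v(w)\le Q(z)+2\eps-\frac74\eps y^2$. Therefore
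\begin{equation}\label{growth}
|h(\lambda z)|\le C(1+|z|)^6n^{Q(z)+2\eps-3\eps|z|^2/4}\le Cn^{Q(z)+2\eps-\eps|z|^2/2}.
\end{equation}
For real $\sigma$ define
\begin{equation}\label{defg}
g(\lambda x)=\frac{\lambda}{\sqrt{2\pi}}\int_\R h\big(\lambda(\sigma+iy)\big)\,n^{(\sigma+iy-x)^2}\,dy .
\end{equation}
By \eqref{growth}, the integrand has modulus at most
\[
Cn^{q(\sigma)+(\sigma-x)^2+2\eps-\eps(\sigma^2+y^2)/2}.
\]
So the integral converges and, by Cauchy's theorem, does not depend on $\sigma$. It is real by conjugation symmetry. The derivative $g'(\lambda x)$ is given by the same integral with the extra factor $-\lambda(\sigma+iy-x)$.

Take for $\sigma$ the point $x/2$, the midpoint between $x$ and a nearest point of $\Lambda$, or $x$ itself. Then $q(\sigma)+(\sigma-x)^2$ is at most, respectively,
\[
\tfrac12(x^2-1),\qquad \tfrac12\big((b-|x|)_+^2-\gamma\big),\qquad 0.
\]
The smallest of these is $-p(x)/2$. In each case $|\sigma|\ge|x|/2$ and $|\sigma-x|\le|x|+b$. This proves \eqref{h3}.

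It remains to check that $\int g\phi_u=h(u)$. With $\sigma=u/\lambda$, formula \eqref{defg} reads
\[
g(u+u')\phi(u')=\frac1{2\pi}\int_\R h(u+iy)e^{-y^2/2}e^{-iyu'}\,dy,\qquad u'\in\R.
\]
The left hand side is integrable in $u'$, so Fourier inversion at $y=0$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thup}]
Let $\theta\in\Theta_{\rm cov}$. By Markov's inequality, with probability at least $1-\alpha/2$ we have $|\hat\eta^k-\eta(\theta)|\le(2k_n/\alpha)R_k(\theta)$ for all $k\le k_n$. On the event \eqref{band} we have $\theta\in\mathcal C$, so that $R_k(\theta)\le\bar R_k$. Since $2n^{-2}\le\alpha/2$, coverage follows.

For the size, let $\theta\in\Theta_{b,\gamma}$, assume \eqref{band}, and take any $\vartheta\in\mathcal C$. Then $|\sqrt{\mu_\vartheta(J)}-\sqrt{\mu_\theta(J)}|\le6\sqrt L$ for all intervals $J$. Below, the terms $o(1)$ are uniform in $\theta$, $\vartheta$ and $j$.

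Let $J_j=[j,j+1)$, $j\in\mathbb Z$. The density of $\mu_\theta$ at $\lambda x$ is at most $2n^{p(x)}$, and $n^{p(u/\lambda)}$ varies over $u\in J_j$ by a factor of at most $e^\lambda=n^{o(1)}$. Since $p\ge0$, for all intervals $J\subseteq J_j$ we get
\begin{equation}\label{local}
\mu_\vartheta(J)\le n^{p(j/\lambda)+o(1)},\qquad |\mu_\vartheta(J)-\mu_\theta(J)|\le n^{p(j/\lambda)/2+o(1)}.
\end{equation}
Take $g,h$ from Lemma \ref{lemtest}. Integration by parts on each $J_j$, with \eqref{h3} and \eqref{local}, yields
\[
\Big|\sum_ih(\vartheta_i)-\sum_ih(\theta_i)\Big|=\Big|\int g\,d(\mu_\vartheta-\mu_\theta)\Big|
\le n^{3\eps+o(1)}\sum_{j\in\mathbb Z}e^{-\eps(|j|-1)_+^2/20}=n^{3\eps+o(1)}.
\]
By \eqref{h2} and $h(0)=0$, we have $\sum_ih(\theta_i)\le Cn^{3\eps}$. Since $h\ge0$ and $\vartheta\in\Theta_a$, inequality \eqref{h1} now gives
\begin{equation}\label{weak}
|\{i:0<|\vartheta_i|\le\tau\lambda\}|\le n^{\rho+4\eps+o(1)}.
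\end{equation}

Let $k=\lfloor\tau\lambda\rfloor$. The inactive coordinates contribute at most $2n\bar\Phi(k)=n^{1-\tau^2+o(1)}$ to $R_k(\vartheta)$, and each coordinate counted in \eqref{weak} contributes at most one. If $|\vartheta_i|>\tau\lambda$, the density of $X_i$ under $\Prob_\vartheta$ is monotone on $[-k,k]$, so that
\[
\Prob_\vartheta(|X_i|<k)\le2k\,\Prob_\vartheta(X_i\in J_{k-1}\cup J_{-k}).
\]
By \eqref{local}, these coordinates contribute at most $n^{p(\tau)+o(1)}$ in total, and $p(\tau)=1-\tau^2$. Thus $\bar R_{\hat k}\le\bar R_k\le n^{\rho+4\eps+o(1)}$. As $\eps$ is arbitrary, the size bound follows.

Finally, let $a\wedge t>1$. Choose $1<\tau_1<\tau_2<\min\{a,t,2\}$, and put $k=\lfloor\tau_1\lambda\rfloor$ and $l=\lfloor\tau_2\lambda\rfloor$. For large $n$ and every $i\in S(\vartheta)$ we have $|\vartheta_i|>l>k$, hence
\[
\Prob_\vartheta(|X_i|<k)\le2k\,\phi(|\vartheta_i|-k)\le2k\,e^{-(l-1-k)^2/2}\,\Prob_\vartheta(X_i\in J_{l-1}\cup J_{-l}).
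\]
As $p(\tau_2)=0$, \eqref{local} gives $\bar R_k\le n^{1-\tau_1^2+o(1)}+n^{-(\tau_2-\tau_1)^2+o(1)}$. So $\hat r<1$ for large $n$.
\end{proof}

\subsection{The constant $d_*$}

The constant comes from a problem without parameters. Let $Q_1(z)=y^2+(-x)_+^2-\frac12$. Let $\mathcal T$ be the set of $d'>0$ for which there is a subharmonic $v$ on $\C$ with
\begin{equation}\label{halfline}
v\le Q_1\text{ on }\C,\qquad v\le-1\text{ on }[0,\infty),\qquad v=Q_1\text{ on }\{x<-d'/2\}.
\end{equation}
Define $d_*=\inf\mathcal T$.

\begin{lemma}\label{lemd}
We have $2/\pi\le d_*\le2\sqrt2/\pi$.
\end{lemma}

\begin{proof}
Let $D=\{z:|y|<1,\ x>\frac2\pi(y\artanh y-1)\}$, whose leftmost boundary point is $-2/\pi$, and let $\Omega=D\setminus[0,\infty)$. We construct a continuous function $W:\C\to[0,2]$ such that
\begin{itemize}
\item $W>0$ on $D$, $W=0$ off $D$, and $W=1$ on $[0,\infty)$;
\item $y^2-W$ is subharmonic on $\C$ and harmonic on $\Omega$.
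\end{itemize}
For $\re\zeta>0$, put
\[
Z(\zeta)=-\frac2\pi\int_0^1\frac{u^2\,du}{\zeta^2+u^2}=\frac2\pi\Big(\zeta\Big(\frac\pi2-\arctan\zeta\Big)-1\Big).
\]
This function maps the first quadrant into the upper half-plane. It extends continuously to the boundary as a map into the Riemann sphere, with $Z(i)=\infty$ and $Z(\infty)=0$. On the positive axis it increases from $-2/\pi$ to $0$. For $y>1$, the value $Z(iy)$ is real and decreases from $+\infty$ to $0$. For $0\le y<1$,
\[
Z(iy)=\tfrac2\pi(y\artanh y-1)+iy .
\]
So the boundary of the quadrant is mapped bijectively onto that of $D^+=D\cap\{y>0\}$. By the argument principle, applied to $1/(Z+i)$, the map $Z$ is conformal from the quadrant onto $D^+$. By reflection it is conformal from the right half-plane onto $\Omega$. The inverse $\zeta(z)$ extends continuously to $\overline{D^+}\setminus\{0\}$, and is $O(|z|^{-1/2})$ at $0$.

Define $W(z)=y^2+2\re\int_{-2/\pi}^z\zeta(w)\,dw$ on $\Omega$. This function is even in $y$, extends continuously to $\overline D$, and satisfies
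\[
W_x=2\re\zeta>0,\qquad W_y=2y-2\im\zeta\qquad\text{on }\Omega.
\]
On $\partial D$ we have $\zeta=iy$. So $\nabla W=0$ there, and hence $W=0$ there. Extend $W$ by zero. It is then positive on $D$ and continuously differentiable off $[0,\infty)$. On $(0,\infty)$ we have $\re\zeta=0$, so $W$ is constant on this ray, with value
\[
W(0)=2\int_0^\infty\zeta\,Z'(\zeta)\,d\zeta=-2\int_0^\infty Z(\zeta)\,d\zeta=\frac4\pi\int_0^1u^2\frac{\pi}{2u}\,du=1 .
\]
Now $W\le1$ on $\R$, and $\partial_y(y^2-W)=2\im\zeta>0$ on $D^+$. Hence $y^2-W\ge-1$ everywhere, which gives $W\le2$. It also shows that $y^2-W$ is minimal on $[0,\infty)$, so the sub-mean value inequality holds at those points. Off the ray, $y^2-W$ is continuously differentiable, with Laplacian $0$ and $2$ on the two sides of the smooth curve $\partial D$. So it is subharmonic there too, and the construction is complete.

The function
\[
Q_1(z)-\tfrac12W(\sqrt2z)=\tfrac12\big[(\sqrt2y)^2-W(\sqrt2z)\big]+(-x)_+^2-\tfrac12
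\]
is subharmonic and satisfies \eqref{halfline} with $d'=2\sqrt2/\pi$. This is the upper bound.

Conversely, let $v$ satisfy \eqref{halfline}. On $\frac12\Omega$ the function $\frac12W(2z)$ has Laplacian $4\ge\Delta Q_1$, so $v-Q_1+\frac12W(2z)$ is subharmonic there. It is bounded above by $1$, and its upper limit at every finite boundary point is non-positive. By (F2) it is non-positive. Thus $v<Q_1$ on $(-1/\pi,0)$, which forces $d'\ge2/\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theval}]
Part (i) follows from Lemma \ref{lemV}(b) and from Lemma \ref{lemV}(c) with $u=x$. If $t\ge1$, that is, $d\ge1$, then Lemma \ref{lemV}(c) with $u=(2x)\wedge1$ gives $-V\le\psi$, which proves (ii) in this case. Since $d_*<1$, we may assume from now on that $t<1$.

Define $V_0(z)=y^2+q_0(|x|)$, where
\begin{equation}\label{V0}
q_0(x)=\begin{cases}x^2-\frac12,&0\le x\le t/2,\\ -(x-t)^2-\frac12(1-t^2),&t/2\le x\le x_1,\\ (b-x)_+^2-\frac\gamma2,&x\ge x_1.\end{cases}
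\end{equation}
The function $q_0(|x|)$ is continuously differentiable, with second derivative in $[-2,2]$ on each piece. So $V_0$ is subharmonic. The differences $x^2-\frac12-q_0$ on $[0,\infty)$ and $(b-x)^2-\frac\gamma2-q_0$ on $[0,b]$ are convex and vanish on an interval, so they are non-negative. Also $q_0\le q_0(t)<0$. Hence $V_0\le Q$. Note that $V_0=-\psi$ on $[0,t]$.

Put $Q_b(z)=\gamma Q_1((z-b)/\sqrt\gamma)=y^2+(b-x)_+^2-\frac\gamma2$. Under this change of variables the line $x=-d/2$ corresponds to $x=x_1$.

Let $d>d_*$. Choose $d'\in\mathcal T$ with $d'<d$ and $v$ as in \eqref{halfline}, and set $\tilde v(z)=\gamma v((z-b)/\sqrt\gamma)$. Then $\tilde v\le Q_b=V_0$ for $x\ge x_1$, with equality on a strip $x_1\le x<x_2$ of positive width. The function equal to $V_0(z)$ for $|x|\le x_1$ and to $\tilde v(|x|+iy)$ for $|x|>x_1$ is therefore subharmonic, and it is admissible. So $V\ge-\psi$ on $[0,t]$. With Lemma \ref{lemV}(b), this proves (ii).

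For (iii), suppose that $V(x_0)=-\psi(x_0)$ for some $x_0\in(t/2,t]$. By Lemma \ref{lemV}(b), the subharmonic function $V-G$ attains its maximum over $\Sigma$ at the interior point $x_0$. Hence $V=G$ on $\Sigma$. A direct computation gives $Q_b-G=2(x_1-x)^2$. So the subharmonic function $V+2(x_1-x)_+^2$ equals $Q_b$ on $\Sigma$, is at most $Q_b$ for $x\ge x_1$, and is at most $-\gamma$ on $[b,\infty)$. Redefine it as $Q_b$ for $x\le t/2$; it remains subharmonic. After rescaling it satisfies \eqref{halfline} with $d'=d$, and so $d\ge d_*$.

Thus $-V>\psi$ on $(t/2,t]$ when $d<d_*$. In the stated range of $a$ we have $\psi(a)\ge1-t^2$, whence $\rho\ge-V(a)>\psi(a)=\rho_0$.
\end{proof}

\subsection{The remaining theorems}

\begin{proof}[Proof of Theorem \ref{theq}]
Repeat the proof of Lemma \ref{lemhide} with $\{-b,b\}$ in place of $\Lambda$. The resulting function $v$ still satisfies $v\le Q$ on $\{|x|\le b\}$, so $v(x_0)\le-\psi(x_0)$ by Lemma \ref{lemV}(b). The lemma therefore holds for $m<\frac\kappa4n^{\psi(x_0)}$, with $\nu$ and $\omega$ supported in $\{\pm b\lambda\}$. Since $\psi(x_0)\le-V(x_0)\le1-x_0^2$, the proof of Theorem \ref{thlow} applies with $\psi$ in place of $-V$.

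For the upper bound we may assume $t<1$, as otherwise $\rho=\rho_0$. In Lemma \ref{lemtest}, replace $V$ by the function $V_0$ of \eqref{V0}, and multiply the right hand side of \eqref{defh} by $(z^2-b^2)^2$. The proofs of \eqref{h1} and \eqref{h3} use only that $V$ is subharmonic and $V\le Q$. So \eqref{h3} still holds, and \eqref{h1} holds with $V_0$ for $|x|\le t<b$. In place of \eqref{h2} we have $h(\pm b\lambda)=0$, so that $\sum_ih(\theta_i)=0$ on $\Theta^=_{b,\gamma}$. Hence \eqref{weak} holds with $\rho_0$, and the rest of the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thA}]
The exponent $\rho$ is continuous in $a$, because $V$ is continuous on $\R$ and $-V(\tau)\le1-\tau^2$.

For the lower bound, use the proof of Theorem \ref{thlow} with some $a'\in(a,b)$ close to $a$. Under each prior in that proof, $\theta\in\Theta_{a'}$ and $|S(\theta)|$ is binomial with mean at least $s/4$. So $|S(\theta)|\ge s/8$ with probability tending to one. For large $n$, such vectors belong to $\mathcal S(A)$, because $A\log(8e^2n/s)=a^2\lambda^2+O(1)$. All probabilities in the proof therefore change by $o(1)$ only. Now let $a'\downarrow a$.

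The proof of coverage in Theorem \ref{thup} applies to $\Theta_{\rm cov}=\mathcal S(A)$ without change. For the size, let $\theta\in\Theta_{b,\gamma}$, assume \eqref{band}, and take $\vartheta\in\mathcal C$ with $s'=|S(\vartheta)|\ge1$. Let $U=\{u\in\R:|u|\ge M\}$, where $M^2=A\log(e^2n/s')$. Then $\mu_\vartheta(U)\ge s'/2$, while $A\ge2$ gives
\[
\mu_\theta(U)\le s+ne^{-M^2/2}\le s+e^{-2}s'.
\]
As $U$ consists of two intervals, \eqref{fit}, \eqref{band} and the triangle inequality in $\R^2$ yield
\[
\sqrt{s'/2}\le\sqrt s+e^{-1}\sqrt{s'}+6\sqrt{2L}.
\]
Hence $s'\le Cs$ and $M^2\ge a^2\lambda^2-C$. For any fixed $a'\in(0,a)$ and large $n$, it follows that $\mathcal C\subseteq\Theta_{a'}$. The size bounds in the proof of Theorem \ref{thup} now apply with $a'$, and it remains to take $a'$ close to $a$.
\end{proof}

\end{document}
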